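# Two-Process Assume-Guarantee Synthesis for Invariants Is 2NEXPTIME-Complete with One-Way Communication and Undecidable with One Feedback Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloem, Chatterjee, Jacobs and Könighofer showed that assume-guarantee synthesis (AGS) with partial information and no memory bound is undecidable even for invariants, and left the search for decidable cases open. We classify the problem by the direction of communication, in their interleaving model with private inputs and explicitly given state spaces. For two processes and invariants, AGS is EXPTIME-complete without communication and 2NEXPTIME-complete with one-way communication. If each process also has a next-free LTL requirement on its own variables, these cases become 2EXPTIME-complete and 3NEXPTIME-complete. One Boolean variable in the reverse direction makes AGS for invariants undecidable, even if one process reads every state variable. A single global Büchi condition makes it undecidable without any communication. For two or more processes, AGS for invariants is decidable exactly on the acyclic communication graphs.

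## 1 Introduction

A synthesized process should stay correct when its partner is replaced by another implementation that meets the partner's specification. Assume-guarantee synthesis [8] makes this part of the synthesis problem. Bloem, Chatterjee, Jacobs and Könighofer [4] extended it to processes with hidden variables. Their main result is a table of complexities. In its last column, which covers partial information with no bound on memory, every entry is "undecidable".

That column does not distinguish who reads from whom, and earlier work suggests that the distinction would not help. For general temporal specifications, asynchronous synthesis is undecidable as soon as two processes are unknown [23]. We show that for the safety properties of [4], which are invariants, the direction of communication determines both decidability and complexity. We use the process semantics of [4], where a process sees the others only at its own steps. Inputs are private, and state spaces are given explicitly.

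**Complexity and Decidability of AGS.** We replace the last column of [4] by the classification in Theorem 1. Every decidable entry has matching upper and lower bounds. Both processes are synthesized, both have hidden variables and inputs, and neither has a memory bound. For invariants, the assume-guarantee conditions raise the complexity from NP to EXPTIME without communication, and from NEXPTIME to 2NEXPTIME with one-way communication. We also strengthen the undecidability theorem of [4] to the case where one process reads all state variables and the other reads a single foreign bit.

**Algorithms for AGS.** For any number of processes with an acyclic communication graph, we give a terminating synthesis procedure. It handles global invariants and persistence properties together with local next-free LTL requirements. Unlike the search over increasing memory bounds in [4], it also detects unrealizability. We do not determine its complexity.

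## 2 Motivating Example

**Sketch.** Process $P_1$ initializes a buffer that $P_2$ uses. All variables start false. Process $P_2$ reads `flag`, and $P_1$ reads nothing of $P_2$.

```
P1:  loop { (write, flag) := ? }        P2:  loop { read := ? }
```

**Specification.** With $B=\neg(\mathtt{write}\wedge\mathtt{read})$, let
$$\Phi_1=\mathsf G B\wedge \mathsf F\,\mathtt{write}\wedge\mathsf{FG}\,\mathtt{flag},\qquad \Phi_2=\mathsf G B\wedge\mathsf{GF}\,\mathtt{read}.$$
Like the mutual exclusion specification in [4], each is a global invariant conjoined with a local requirement. In one solution, $P_1$ writes once and then keeps `flag` set, while $P_2$ copies `flag` into `read`.

**The effect of one-way communication.** With $\mathsf{GF}\,\mathtt{write}$ in place of $\mathsf F\,\mathtt{write}$ there is no solution. The scheduler can run $P_2$ until it reads, and then run $P_1$ until it writes. In general, $P_2$ must cope with every subsequence of what $P_1$ does, and $P_1$ cannot tell which one was seen. Our upper bounds exploit this. An acknowledgment bit would let $P_1$ wait until it has been seen, and this is enough for undecidability.

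## 3 Definitions

**Processes.** In [4], a process $P_i$ has Boolean state variables, a set of foreign state variables that it reads, controllable and uncontrollable inputs, and a transition function. We assume that each input belongs to one process and that specifications do not mention controllable inputs. A variable writable by two processes would be communication in both directions. No construction below needs one, so each variable has a single writer.

We present processes explicitly:

- A *local state* $s\in S_i$ gives values to the state variables of $P_i$ and to the uncontrollable inputs of its next step. One local state is initial.
- An *observation* $o\in O_i$ gives values to the foreign variables that $P_i$ reads.
- An *action* $c$ gives values to the controllable inputs.
- The nonempty set $\delta_i(s,o,c)\subseteq S_i$ contains the successors, among which the environment chooses.

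As in [4], the size of an instance is that of the explicit transition tables plus that of the formulas.

In lower bounds we simply list states, and each step is chosen either by the process or by the environment. To obtain the format of [4], encode the states in binary and the two kinds of choice by the two kinds of input. Ignored inputs do not help a process, since the environment can keep them constant. An extra initial idle step makes the start values of inputs irrelevant.

**Refinements, local histories.** A *refinement* $P_i'$ has a private memory of arbitrary finite size. At each of its steps, it computes an action and a new memory value from its memory, local state and observation. A *local history* of $P_i$ is a sequence $(s^0,o^0,c^0)(s^1,o^1,c^1)\cdots$ with $s^0$ initial and $s^{t+1}\in\delta_i(s^t,o^t,c^t)$. Its observations are arbitrary. It is a local history *of $P_i'$* if its actions are those that $P_i'$ computes.

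**Runs.** A *configuration* consists of all local states and memories. In each step of a run one process moves, and nothing else changes. An unrefined process may take any action. A run is *fair* if every process moves infinitely often. It then induces a local history of each process. Its *trace* is its sequence of tuples of local states. A system *satisfies* $\Phi$ if the traces of all its fair runs do. Every finite run extends to a fair one.

This is the semantics of [4, Section 3]. Our decidability results rely on a process observing nothing between its own steps.

**Specifications.** An *invariant* is a formula $\mathsf G B$ with $B$ Boolean over the variables of all processes. "Invariant + local LTL" means that $\Phi_i=\mathsf GB_i\wedge\varphi_i$, where $\varphi_i$ is a next-free LTL formula over the variables of $P_i$. In "invariant + local GR(1)", $\varphi_i$ has the form $\bigwedge_j\mathsf{GF}a_j\to\bigwedge_j\mathsf{GF}g_j$. A global state is *bad* if it violates some $B_i$.

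We write $[\varphi_i]$ for the set of local histories whose state sequence satisfies $\varphi_i$. Next-free formulas ignore stuttering, so a fair run satisfies $\varphi_i$ iff its local history of $P_i$ is in $[\varphi_i]$.

**Assume-guarantee synthesis.** Given $n\ge2$ processes and specifications, AGS [4, 8, 9] asks for refinements such that

- **(A$_i$)** for each $i$, the system in which only $P_i$ is refined satisfies $\big(\bigwedge_{j\ne i}\Phi_j\big)\to\Phi_i$;
- **(C)** $P_1'\parallel\dots\parallel P_n'$ satisfies $\bigwedge_i\Phi_i$.

If all $\Phi_i$ are equal, only (C) remains. This is *cooperative* co-synthesis.

**Communication.** The *communication graph* has an edge $j\to i$ if $P_i$ may read variables of $P_j$. Two processes are *isolated* if there is no edge, and have *feedback* if there are both edges. Otherwise communication is *one-way*, from the *sender* $P_1$ to the *receiver* $P_2$.

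**Automata and games.** We use the following standard facts [16, 20].

- An LTL formula has a nondeterministic Büchi automaton (NBA) of exponential size.
- For an NBA with $m$ states, its language and the complement have deterministic parity automata (DPAs) with $2^{O(m\log m)}$ states and $O(m)$ priorities.
- Finite games with $\omega$-regular objectives are determined, with computable finite-memory winning strategies. In parity games, one positional strategy wins from the whole winning region.
- A game with $N$ positions whose winner depends only on which of $c$ colors recur is solvable in time $(N\cdot c!)^{O(c)}$.

**Tilings.** A *tile system* is a tuple $(T,H,V,t_0)$ with $H,V\subseteq T^2$ and $t_0\in T$. Let $e_1=(1,0)$ and $e_2=(0,1)$. A *tiling* $f$ of $\mathbb N^2$, or of a square at the origin, satisfies $f(0,0)=t_0$, $(f(z),f(z+e_1))\in H$ and $(f(z),f(z+e_2))\in V$. The standard encoding of Turing machine configurations as rows [11] gives two facts.

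- **(T1)** Given a tile system and $k$ in unary, tiling the square of side $2^\ell$ is NEXPTIME-complete for $\ell=k$, 2NEXPTIME-complete for $\ell=2^k$, and 3NEXPTIME-complete for $\ell=2^{2^k}$.
- **(T2)** No algorithm separates the tile systems with no tiling of $\mathbb N^2$ from those with an *eventually constant* tiling, meaning that $f(x,y)=f(\min(x,b),\min(y,b))$ for some $b$.

For (T2), let accepting configurations repeat forever and give rejecting ones no successor. Accepting and rejecting machines are recursively inseparable.

## 4 Complexity and Decidability of AGS

### 4.1 Local Games for Co-Synthesis

Each condition (A$_i$) concerns a single refinement, and so defines a game for one process.

**Lemma 1.** *For $\omega$-regular specifications, one can compute $\omega$-regular sets $W_i$ such that (A$_i$) holds iff all local histories of $P_i'$ lie in $W_i$. For two processes, $W_i$, $[\varphi_i]$ and their intersection have DPAs with*

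1. *exponentially many states and polynomially many priorities, for invariant + local GR(1);*
2. *doubly exponentially many states and exponentially many priorities, for invariant + local LTL.*

*Proof.* Let $W_i$ exclude exactly the local histories induced by those fair runs of the unrefined system that violate the implication in (A$_i$). Refining $P_i$ keeps precisely the fair runs whose local history belongs to $P_i'$. This gives the equivalence.

An NBA for the complement of $W_i$ guesses the run, checks fairness, and simulates an NBA for the negated implication. Steps of other processes are $\varepsilon$-moves, which are removed in the usual way. (If the start valuation fixes the first action of unrefined processes, as in [4], the guess respects this.)

GR(1) formulas and their negations have NBAs of polynomial size. Hence the complements of the three sets have NBAs of polynomial size in case 1 and of exponential size in case 2. Determinize them. ∎

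Conversely, invariants already let (A$_i$) impose the constraint of an arbitrary nondeterministic finite automaton (NFA). The idea is to give each process a second mode, never used in a solution, in which it audits its partner.

**Lemma 2.** *Let $P_1,P_2$ be isolated or one-way, let $\mathit{Bad}\subseteq S_1\times S_2$, and let $\mathcal N_i$ be an NFA over $S_i$ that rejects the empty word. In polynomial time one can build an AGS instance with invariants and the same communication graph that is solvable iff there are refinements such that*

- *(a) $P_1'\parallel P_2'$ never reaches $\mathit{Bad}$, and*
- *(b) for $i=1,2$, $\mathcal N_i$ accepts no prefix of the state sequence of a local history of $P_i'$.*

*Proof.* We may assume that each $\mathcal N_i$ has one initial state $q_0$ and a successor for every state and letter.

*Construction.* The new process $\hat P_i$ starts in a state $\mathit{gate}$, which it leaves for good by choosing to *work* or to *audit*. When working, it behaves like $P_i$ and also counts its steps in a hidden clock modulo 3.

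When $\hat P_j$ audits its partner $\hat P_i$, it first moves to a state $\mathit{enter}$. It then moves to $(q_0,\mathit{gate},v_0)$, where $v_0$ is the initial working state of $\hat P_i$. From $(q,v,v')$, the environment moves it to any $(q',v',v'')$ such that

- $q'$ is an $\mathcal N_i$-successor of $q$ on the $P_i$-state in $v'$, and
- $v''$ is a working state of $\hat P_i$ whose clock is one ahead of that of $v'$.

In these triple states a sender shows any observation the environment picks. In $\mathit{gate}$ and $\mathit{enter}$ it shows the initial observation.

Let $\mathit{out}_j$ hold if $\hat P_j$ is in $\mathit{enter}$ and its partner is not in $\mathit{gate}$, or if $\hat P_j$ is in $(q,v,v')$ and its partner is in neither $v$ nor $v'$. Let $\mathit{caught}_i$ hold if the partner of $\hat P_i$ is in a state $(q,v,v')$ with $q$ accepting. Apply $\mathit{Bad}$ only to pairs of non-audit states, counting $\mathit{gate}$ as the initial state. Put
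$$\Phi_i=\mathsf G\neg(\mathit{Bad}\vee \mathit{out}_i\vee\mathit{caught}_i).$$

Suppose that $\hat P_j$ audits and $\mathit{out}_j$ never holds. The partner then stays in $\mathit{gate}$ until $\hat P_j$ reaches its first triple state. In $(q,v,v')$, the clocks forbid a step of the auditor while the partner is in $v$, and a step of the partner while it is in $v'$. So the processes alternate, and $q$ follows a run of $\mathcal N_i$ on the true state sequence.

*From (a) and (b) to a solution.* Let both processes work as $P_1'$ and $P_2'$. Then (a) gives (C). For (A$_i$), take a run that satisfies the partner's specification $\Phi_j$. It avoids $\mathit{Bad}$ and $\mathit{out}_j$. It avoids $\mathit{out}_i$ because $\hat P_i$ works. It avoids $\mathit{caught}_i$ by (b) and the previous paragraph.

*From a solution to (a) and (b).* Let both processes take their first step. If either audits, its predicate $\mathit{out}$ now holds, contrary to (C). So both work, and their subsequent behavior defines $P_1'$ and $P_2'$. Condition (C) gives (a).

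If (b) fails for a local history of $P_i'$, let the unrefined partner audit this history in strict alternation. It shows the required observations and follows a run of $\mathcal N_i$ through an accepting state. The resulting fair run satisfies $\Phi_j$ and violates $\Phi_i$, contrary to (A$_i$). ∎

**Samples.** A *closed system* $R$ is a tuple of refinements that reads no outside variable. A *sample* of a trace $\pi$ is a sequence $\pi(j_0)\pi(j_1)\cdots$ with $j_0\le j_1\le\cdots$ and $j_t\to\infty$. A sample of a sample is a sample. Let $\mathrm{Sam}(R)$ be the set of samples of traces of fair runs of $R$. For closed systems that refine the same processes, write $R\sqsubseteq\hat R$ if $\mathrm{Sam}(R)\subseteq\mathrm{Sam}(\hat R)$.

**Lemma 3.** *Let $R\sqsubseteq\hat R$, and let $P'$ refine a further process that reads only from these processes. For each fair run $\rho$ of $R\parallel P'$ there is a fair run $\hat\rho$ of $\hat R\parallel P'$ with the same local history of $P'$, such that the trace of $\rho$ is a sample of that of $\hat\rho$. In particular, $R\parallel P'\sqsubseteq\hat R\parallel P'$.*

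*Proof.* Let $(a_t,s_t)_t$ be the trace of $\rho$. Steps of $P'$ do not affect $R$, so $(a_t)_t\in\mathrm{Sam}(R)$. It is therefore a sample of a fair run of $\hat R$, say at positions $j_0\le j_1\le\cdots$.

Run $\hat R$ up to position $j_0$. In stage $t=0,1,\dots$, first copy step $t$ of $\rho$ if it is a step of $P'$, and then advance $\hat R$ from $j_t$ to $j_{t+1}$. Stage $t$ starts in the global state $(a_t,s_t)$, so $P'$ receives the same observations as in $\rho$. The run is fair because $j_t\to\infty$. ∎

The *graph* of $R$ consists of its reachable configurations, labeled by their tuples of local states. A *component* is a strongly connected component, possibly a single node with no loop. It is *fair* if every process moves on some edge inside it.

A *pattern* is a sequence $p=(A_1,\dots,A_r)$ of nonempty sets of labels. Its language is $L(p)=A_1^*\cdots A_{r-1}^*A_r^\omega$. We say that $R$ *exhibits* $p$ if there are components $C_1,\dots,C_r$, each equal to or reachable from the previous one, such that $C_j$ carries all labels of $A_j$ and $C_r$ is fair. Walking through these components shows:
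$$R\text{ exhibits }p\ \Longrightarrow\ L(p)\subseteq\mathrm{Sam}(R).\tag{1}$$

### 4.2 Complexity Results

**Theorem 1.** *In the model of Section 3, two-process AGS with partial information and no memory bound has the following complexity, where "-C" means complete.*

| | Isolated | One-way | Feedback |
|---|---|---|---|
| Invariant, cooperative | NP-C | NEXPTIME-C | Undecidable |
| Invariant | EXPTIME-C | 2NEXPTIME-C | Undecidable |
| Invariant + local GR(1) | EXPTIME-C | 2NEXPTIME-C | Undecidable |
| Invariant + local LTL | 2EXPTIME-C | 3NEXPTIME-C | Undecidable |
| Global GR(1) or LTL | Undecidable | Undecidable | Undecidable |

Theorems 2–4 establish the first four rows, one column at a time. Theorem 5 gives the last row.

#### AGS without Communication

**Theorem 2.** *For two isolated processes, AGS is*

- *i) NP-complete for a common invariant,*
- *ii) EXPTIME-complete for invariants, with or without local GR(1), and*
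- *iii) 2EXPTIME-complete for invariant + local LTL.*

*Proof.* The reachable global states form a product. So a solution exists iff there are sets $U_i\subseteq S_i$ such that $U_1\times U_2$ has no bad state and each $P_i$ can enforce $W_i\cap[\varphi_i]$ while staying in $U_i$. For i), guess the sets and solve two safety games. For ii) and iii), enumerate them and solve the parity games given by Lemma 1. It remains to prove hardness.

Item i: Given a CNF formula, the environment hands $P_1$ a clause, and $P_1$ selects one of its literals and stops. The environment hands $P_2$ a variable, and $P_2$ selects a value and stops. A state is bad if the value falsifies the literal. A refinement of $P_2$ determines an assignment, and it extends to a solution iff this assignment is satisfying.

Item ii: Acceptance by alternating polynomial-space machines is EXPTIME-hard [6]. We may assume that the machine halts on every branch, alternates strictly between binary existential and universal choices, and repeats halting configurations.

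Process $P_1$ writes configurations symbol by symbol. Each is followed by a transition bit, chosen by $P_1$ at existential steps and by the environment at universal steps. An NFA $\mathcal N_1$ of polynomial size detects a wrong first configuration, a rejecting state, or a symbol that does not follow from the transition bit and the three symbols above it. Process $P_1$ can avoid acceptance by $\mathcal N_1$ iff the machine accepts. Apply Lemma 2 with a one-state $P_2$, $\mathit{Bad}=\emptyset$, and an $\mathcal N_2$ that accepts nothing.

Item iii: Games on explicit graphs are 2EXPTIME-hard for LTL objectives whose only temporal operators are $\mathsf G$ and $\mathsf F$ [1]. Let $P_1$ play such a game, with the objective as $\Phi_1$ and with $\Phi_2=\mathit{true}$. ∎

#### AGS with One-Way Communication

**Theorem 3.** *For two processes with one-way communication, AGS is*

- *i) NEXPTIME-complete for a common invariant,*
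- *ii) 2NEXPTIME-complete for invariants, with or without local GR(1), and*
- *iii) 3NEXPTIME-complete for invariant + local LTL.*

*Proof of the upper bounds.* We guess a small sender and solve a game for the receiver. Step 3 avoids the extra exponential that a subset construction would cost.

**Step 1: A small sender suffices.** The product of $P_1$ with a DPA for $W_1\cap[\varphi_1]$ is a parity game, say with $N_1$ positions. We represent a refinement by its *strategy graph*. This is a finite rooted graph, with all nodes reachable, in which each node carries a position and an action. A node has one successor for each position to which its action can lead.

Let $D$ be a winning strategy graph. We construct a winning strategy graph $D'\sqsubseteq D$ with at most $N_1^{N_1+1}$ nodes.

For a component $C$ of $D$, let $Q_C$ be the set of positions that occur in $C$ and in no other component reachable from $C$. If a position $q$ occurs at a node reachable from $C$, fix a component $\mathrm{last}(C,q)$ that is reachable from $C$, contains $q$, and reaches no other component containing $q$. Then $q\in Q_{\mathrm{last}(C,q)}$, and $\mathrm{last}(C,q)=C$ iff $q\in Q_C$.

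Consider the following game on $Q_C$. At $q$, the sender may use only actions that some node of $C$ takes at position $q$. It wins if the play leaves $Q_C$ or satisfies the parity condition.

The sender wins from every $q\in Q_C$ by imitating $D$ from a node of $C$ with position $q$. Indeed, while the positions stay in $Q_C$, the nodes stay in $C$. Let $f_C$ be a positional strategy that wins from all of $Q_C$.

The nodes of $D'$ are pairs $(C,q)$ with $q\in Q_C$. If the root of $D$ has position $q_0$ and lies in $C_0$, the root of $D'$ is $(\mathrm{last}(C_0,q_0),q_0)$. Node $(C,q)$ takes action $f_C(q)$, and its successor for position $q'$ is $(\mathrm{last}(C,q'),q')$. This is defined because some node of $C$ takes the same action at $q$.

Along any path of $D'$, the first coordinate passes through a chain $C_1,\dots,C_r$ of distinct components and stays at $C_r$. Three things follow.

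- The play eventually follows $f_{C_r}$ inside $Q_{C_r}$, so $D'$ is winning.
- A move that stays in $Q_{C_r}$ comes from an edge inside $C_r$, so $C_r$ is fair. The positions form a word in $Q_{C_1}^*\cdots Q_{C_{r-1}}^*Q_{C_r}^\omega$. By (1), $D'\sqsubseteq D$.
- The sets $Q_{C_j}$ are nonempty and pairwise disjoint, so $r\le N_1$. Each first coordinate has at most $N_1$ successors. Hence at most $N_1^{N_1}$ first coordinates are reachable.

By Lemmas 1 and 3, replacing $D$ by $D'$ in a solution gives a solution.

**Step 2: The receiver's game.** Fix a winning strategy graph $D$. Below, $K$ ranges over the successor-closed sets of its nodes. Let $K\cdot o$ be the set of nodes reachable, in zero or more steps, from a node of $K$ that shows observation $o$. Then $K\cdot o\subseteq K$, and $K\cdot o$ is monotone in $K$.

Let $K_0$ be the set of all nodes. After the receiver has observed $o_1,\dots,o_t$, the sender can be at exactly the nodes of $K_t=K_0\cdot o_1\cdots o_t$. These sets decrease to a final value.

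An infinite observation sequence occurs in a fair run iff this final value contains a fair component that shows every recurring observation. For necessity, take the component in which the sender ends. For sufficiency, wait until only recurring observations remain and move the sender into the given component.

Let $Q$ be the set of tuples consisting of a receiver state, the last observation, and states of the DPAs for $W_2$ and $[\varphi_2]$. Put $N_2=|Q|$. In a round from $(q,K)$, the environment picks an observation $o$, the receiver picks an action, and the environment picks a successor. This updates $q$, and $K$ becomes $K\cdot o$. The environment wins if

- **(E1)** at some $(q,K)$ of the play, a node of $K$ forms a bad state with the receiver's state; or
- **(E2)** the DPA for $W_2$ rejects; or
- **(E3)** the DPA for $[\varphi_2]$ rejects, and the final $K$ contains a fair component that shows every recurring observation.

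A refinement of the receiver completes $D$ to a solution iff it wins from the initial tuple and $K_0$. The game is finite and $\omega$-regular, so finite memory suffices for the winner.

Let $\mathrm{Lose}(K)\subseteq Q$ be the set of $q$ such that the environment wins from $(q,K)$. The available moves do not depend on $K$, and (E1)–(E3) are preserved when $K$ grows. Hence $\mathrm{Lose}$ is monotone.

**Step 3: Recursion depth $N_2$ suffices.** For $A\subseteq O_2$, let $K[A]$ be the largest successor-closed subset of $K$ that is fixed by all $o\in A$. It is obtained by applying the elements of $A$ until nothing changes, and it is monotone in $K$.

Given sets $Z_o\subseteq Q$ for $o\notin A$, consider the game on $Q$ in which $K$ stays frozen. The play stops after the first round with an observation $o\notin A$. The environment then wins if (E1) held before that round or if the tuple reached lies in $Z_o$. Infinite plays are judged by (E1)–(E3). Write $\mathrm{Env}(K,A,(Z_o)_o)$ for the environment's winning region. It is monotone in $K$ and in each $Z_o$.

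Conditions (E2) and (E3) do not depend on finite prefixes. So if every $o\in A$ fixes $K$, then
$$\mathrm{Lose}(K)=\mathrm{Env}\big(K,A,(\mathrm{Lose}(K\cdot o))_{o\notin A}\big).\tag{2}$$

Define $L_0(K)=\emptyset$ and
$$L_{d+1}(K)=\bigcup_{A\subseteq O_2}\mathrm{Env}\big(K[A],A,(L_d(K[A]\cdot o))_{o\notin A}\big).$$
Each $L_d$ is monotone. Induction on $d$, using (2) and $K[A]\subseteq K$, gives $L_d(K)\subseteq\mathrm{Lose}(K)$.

*Claim: if $|\mathrm{Lose}(K)|\le d$, then $\mathrm{Lose}(K)\subseteq L_d(K)$.*

This is trivial for $d=0$. Suppose $|\mathrm{Lose}(K)|\le d+1$ and $q\in\mathrm{Lose}(K)$. Choose a minimal successor-closed $K'\subseteq K$ with $q\in\mathrm{Lose}(K')$. Put $A=\{o:K'\cdot o=K'\}$, so that $K'\subseteq K[A]$.

For $o\notin A$, minimality gives $\mathrm{Lose}(K'\cdot o)\subseteq\mathrm{Lose}(K)\setminus\{q\}$. By induction and monotonicity,
$$\mathrm{Lose}(K'\cdot o)\subseteq L_d(K'\cdot o)\subseteq L_d(K[A]\cdot o).$$
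Now (2) for $K'$ and monotonicity of $\mathrm{Env}$ give $q\in L_{d+1}(K)$. This proves the claim, and hence $\mathrm{Lose}=L_{N_2}$.

**Step 4: The algorithm.** Guess a strategy graph $D$ with at most $N_1^{N_1+1}$ nodes and check that it is winning. Accept if the initial tuple is not in $L_{N_2}(K_0)$.

The recursion has depth $N_2$ and branching at most $|O_2|2^{|O_2|}$. Each call performs graph searches in $D$ and solves $2^{|O_2|}$ games on $Q$. Apart from stopping positions, the winner of such a game depends only on the recurring priorities and observations.

For an instance of size $m$, the total time is thus $2^{\mathrm{poly}(m,N_1,N_2)}$. In i) the automata are trivial, so $N_1$ and $N_2$ are polynomial. By Lemma 1 they are exponential in ii) and doubly exponential in iii). ∎

*Proof of the lower bounds.* We reduce from (T1). Write a cell of the square as $\ell$ digits from $\{0,1\}^2$, least significant first. A fixed finite automaton reads two cells $z_1,z_2$ in parallel. It reports whether $z_2-z_1$ is $0$, $e_1$, $e_2$ or none of these, and whether $z_1$ is the origin.

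The receiver reads only a *display* of the sender, which normally shows $\#$. Both processes work in rounds, and halting means idling forever.

- In each round of the sender, the environment picks the next digits $a_1,a_2$ of $z_1,z_2$. The sender feeds them to the automaton and displays $(1,a_1)$, $(2,a_2)$ and $\#$ in turn. After its last round it chooses tiles $t_1,t_2$ and halts.
- The environment first gives the receiver a *track* $j\in\{1,2\}$. In each round the receiver waits until it reads some $(j,a)$, and then waits until it sees $\#$. After its last round it chooses a tile $t$ and halts.

A state is bad if both have halted and $t\ne t_j$. It is also bad if the sender has halted with tiles that violate a constraint called for by the report: $t_1=t_2$, $(t_1,t_2)\in H$, $(t_1,t_2)\in V$, or $t_1=t_0$.

Say that a process *counts correctly* if it treats exactly its $\ell$-th round as the last. Any bookkeeping for this takes place at the end of a round, involves no waiting, and leaves the display at $\#$.

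*Claim: the square has a tiling iff some correctly counting refinements avoid the bad states.*

Given a tiling $f$, let each process apply $f$ to the cells it has received. Digits read by the receiver are separated by $\#$, so they come from distinct rounds of the sender. A receiver that halts has therefore read exactly $z_j$, and no bad state occurs.

Conversely, fix such refinements. Schedule the receiver once at each display $(j,\cdot)$. Let it take its other steps while $\#$ is shown, until it is ready for the next digit or halts. Its view then depends only on $j$ and $z_j$, so it answers with a tile $f_j(z_j)$. The sender's tiles depend on neither $j$ nor the schedule. Hence $t_1=f_1(z_1)$ and $t_2=f_2(z_2)$ for every pair of cells. The constraints now say that $f_1=f_2$ and that this function is a tiling. This proves the claim.

It remains to enforce correct counting with an instance of polynomial size.

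Item i ($\ell=k$): Keep the round number in the local state.

Item ii ($\ell=2^k$): At the end of each round, the process writes a *block* of $k$ bits of its choice, one per step. The round is the last iff all these bits are 1. An NFA of polynomial size detects that the first block is not 0, or that a block is not the binary successor of the previous one. It does so by guessing the wrong position and remembering the expected bit. Apply Lemma 2 with these NFAs.

Item iii ($\ell=2^{2^k}$): A block is now a sequence of *entries*, each consisting of $k$ address bits and one value bit. It ends with the entry of address $1^k$. The round is the last iff all values in the block are 1.

The transition function forces the very first address, and all values of the first block, to be 0. With each value it also computes a bit $x$, which is the value flipped iff all earlier values of the block are 1. Thus $x$ is the value that this address should have in the next block. After any block, the environment may *challenge* the process. It then writes $k$ bits, and the process enters a sink that does not count as halting.

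Let $\mathit{at}_h$ and $\mathit{ch}_h$ say that bit $h$ of an entry, respectively of a challenge, has just been written. Let $b$ be that bit. With $\mathsf W$ denoting weak until, define
$$a_h=\neg \mathit{at}_h\,\mathsf U\,(\mathit{at}_h\wedge b),\qquad \xi=\neg\mathit{at}_{k+1}\,\mathsf U\,(\mathit{at}_{k+1}\wedge x),$$
$$\mathit{match}=\mathit{at}_1\wedge\bigwedge_{h\le k}\big(a_h\leftrightarrow\mathsf F(\mathit{ch}_h\wedge b)\big),$$
$$\mathrm{Later}(\chi,\psi)=\mathit{at}_1\,\mathsf U\,\big(\neg\mathit{at}_1\wedge(\neg\chi\ \mathsf W\ (\chi\wedge\psi))\big),$$
$$\mathrm{Copy}(\chi,\theta,\psi)=\mathsf G\big(\chi\wedge\theta\to\mathrm{Later}(\chi,\psi)\big)\wedge\mathsf G\big(\chi\wedge\neg\theta\to\mathrm{Later}(\chi,\neg\psi)\big).$$
The last formula says that the value of $\theta$ at an entry satisfying $\chi$ equals that of $\psi$ at the next such entry, if there is one. Each process receives the next-free local requirement
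$$\varphi_i=\bigwedge_{h\le k}\mathrm{Copy}\Big(\mathit{at}_1,\ a_h\oplus\bigwedge_{g<h}a_g,\ a_h\Big)\ \wedge\ \mathrm{Copy}(\mathit{match},\xi,a_{k+1}),$$
conjoined with the invariant that excludes bad states.

A wrong address violates $\varphi_i$. A wrong value violates it once the environment challenges with that value's address. So (C) forces correct counting in all runs. Conversely, a process that writes the correct blocks satisfies $\varphi_i$ on all its local histories. Since the invariant is common to both specifications, the refinements obtained from a tiling also satisfy (A$_1$) and (A$_2$). ∎

#### AGS with Feedback

The two undecidability proofs share some notation. A *claim* is a pair $(u,t)\in\mathbb Z_4^2\times T$. Residues $u_1,u_2$ are *apart* if some coordinate of $u_2-u_1$ is 2. Claims $(u_1,t_1)$ and $(u_2,t_2)$ *conflict* if

- $u_2-u_1=0$ and $t_1\ne t_2$, or
- $u_2-u_1=e_1$ and $(t_1,t_2)\notin H$, or
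- $u_2-u_1=e_2$ and $(t_1,t_2)\notin V$.

An integer in $[-2,2]$ that is congruent to 0 or 1 modulo 4 equals 0 or 1. This gives:

**(T3)** If $f$ is a tiling and $z_1,z_2$ differ by at most 2 in each coordinate, then the claims $(z_i\bmod4,f(z_i))$ do not conflict.

**Theorem 4.** *Two-process AGS is undecidable for a common invariant, even if $P_2$ reads all state variables of $P_1$ and $P_1$ reads one Boolean variable of $P_2$. It is also undecidable for invariants on every communication graph with a directed cycle.*

*Proof.* Given a tile system, we build an instance that is solvable if there is an eventually constant tiling, and unsolvable if there is no tiling. This suffices by (T2).

*Construction.* Process $P_1$ has a bit $p$ and reads a bit $\mathit{ack}$ of $P_2$. Both start at 0. It repeats the following round.

1. In state $\mathit{ready}$, wait until $\mathit{ack}=p$.
2. Enter $\mathit{show}_1(d_1)$, where the environment picks the *move* $d_1\in\{0,e_1,e_2\}$.
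3. Enter $\mathit{show}_2(d_2)$ in the same way. This state does not retain $d_1$.
4. Choose non-conflicting claims $\alpha_1,\alpha_2$ and enter $\mathit{claim}(\alpha_1,\alpha_2)$.
5. If their residues are apart, stop forever. Otherwise flip $p$ and return to $\mathit{ready}$, retaining nothing else.

The environment first gives $P_2$ a hidden track $j\in\{1,2\}$. The process has a hidden claim $(u,t)$, initially $(0,t_0)$, and a hidden flag $\mathit{fresh}$, initially false. It idles except in three cases.

- If it is not fresh and sees $\mathit{show}_j(d)$, it adds $d$ to $u$, chooses $t$, and becomes fresh. It must choose $t_0$ as long as all moves it has read are 0.
- If it is fresh and sees $\mathit{claim}(\alpha_1,\alpha_2)$ with $\alpha_j\ne(u,t)$, it enters a sink $\mathit{err}$.
- If it is fresh and sees $\mathit{ready}$ with $p\ne\mathit{ack}$, it sets $\mathit{ack}:=p$ and ceases to be fresh.

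Both specifications are $\mathsf G\neg\mathit{err}$. Process $P_1$ begins a new round only after $P_2$ has read the previous move on its track, exactly once. If $P_2$ misses a move, no further round begins.

*An eventually constant tiling $f$ gives a solution.* Let $z_i$ be the sum of the moves on track $i$. Process $P_1$ claims $\alpha_i=(z_i\bmod 4,f(z_i))$, and $P_2$ chooses $f(z_j)$. Finite memory suffices because $f$ is eventually constant.

Each coordinate of $z_2-z_1$ changes by at most 1 per round, and $P_1$ stops when one reaches $\pm2$. By (T3) its claims are permitted. They agree with the claim of a fresh $P_2$, so $\mathit{err}$ is never reached.

*A solution gives a tiling.* Schedule $P_2$ once at the start, once at each $\mathit{show}_j$, and once for each acknowledgment. Never schedule $P_1$ while it is waiting. The view of $P_2$ then depends only on $j$ and on the word $w$ of moves on track $j$. Let $g_j(w)$ be the tile it chooses after reading $w$. The view of $P_1$ does not depend on $j$.

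Take words $w_1,w_2$ of equal length such that, for every prefix length, the sum for $w_2$ minus the sum for $w_1$ lies in $\{0,e_1,e_2\}$. In each round and for both $j$, the claim $\alpha_j$ must consist of the true residue and the value of $g_j$ on the current prefix. Otherwise, in the run with track $j$, one extra step of $P_2$ would reach $\mathit{err}$. Hence $P_1$ does not stop, and the claims formed from the true residues and $g_1(w_1)$, $g_2(w_2)$ do not conflict.

For $m\ge1$ and $0\le x,y\le m$, put $w(x,y)=e_1^x\,0^{m-x}\,e_2^y\,0^{m-y}$. The words of equal or adjacent cells have the prefix property above. Therefore $g_1\circ w=g_2\circ w$ is a tiling of $[0,m]^2$. As $m$ is arbitrary, König's lemma gives a tiling of $\mathbb N^2$.

*Longer cycles.* Place $P_1\to P_2$ on one edge of a simple cycle. Each other process on the cycle copies one bit from its predecessor, and so relays $\mathit{ack}$ to $P_1$. All remaining processes are trivial, and all have the same specification. In the schedule above, run the relays in order after each acknowledgment. Both arguments are otherwise unchanged. ∎

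#### AGS with Global Liveness

**Theorem 5.** *AGS for two isolated processes is undecidable for a common specification $\mathsf{GF}B$ with $B$ Boolean, which is a GR(1) property. The same holds for $\mathsf FB$.*

*Proof.* We again use (T2). A tile $t$ may now carry the mark *right* if $(t,t)\in H$, and the mark *top* if $(t,t)\in V$. Claims with marked tiles have three additional kinds of conflict: different marks at difference 0, different top marks at difference $e_1$, and different right marks at difference $e_2$.

*Construction.* Each process holds a claim $(u,t)$ and cycles through phases $0,1,2,3$. In phase 0 we have $u=0$. The next step enters phase 1, and the process chooses marks for $t_0$.

In phase 1 the environment either sends the process to phase 2, or adds $e_1$ or $e_2$ to $u$. After an addition the process chooses a new marked tile. Adding $e_1$ is blocked if the current tile is marked right, and adding $e_2$ is blocked if it is marked top. Phases 2 and 3 last one step each.

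Let $B$ hold if

- **(B1)** the phases differ by 2 modulo 4; or
- **(B2)** neither process is in phase 3, and their residues are apart; or
- **(B3)** both are in phase 2, and their claims do not conflict.

*An eventually constant tiling $f$, with bound $b$, gives a solution for $\mathsf{GF}B$.* Each process remembers its true cell $(x,y)$, the sum of the additions since phase 0. It chooses $f(x,y)$, marked right iff $x=b$ and top iff $y=b$. Phase 1 then has bounded length, so in a fair run both processes change phase infinitely often.

Suppose that $B$ is false from some time on. By (B1), a process that is one phase ahead cannot advance. So at some later time both are in phase 0, and both then reach phase 2 before either reaches phase 3. During this interval the true cells start equal and change by one unit at a time. By (B2) they differ by at most 1 in each coordinate. By (T3) and the choice of marks, (B3) holds at the end of the interval, a contradiction.

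*Without a tiling, any refinements have a fair run on which $B$ never holds.* Start from any configuration with both processes in phase 0. Let $g_i(x,y)$ be the marked tile of $P_i'$ after the additions $e_1^xe_2^y$. It is undefined if this walk is blocked.

Suppose first that the claims for some $g_1(z_1)$ and $g_2(z_2)$ are defined and conflict, where $z_2-z_1\in\{0,e_1,e_2\}$. Let both processes enter phase 1. Perform the common moves of the two walks alternately, with $P_1$ first, and insert the extra move of $P_2$, if any, when it is due. The residues are never apart. Then advance both processes alternately through phases 2 and 3 to phase 0. No state on the way satisfies $B$, and we repeat the argument from the new configuration.

Otherwise, induction along the walks shows that $g_1$ and $g_2$ are the same partial function $g$. If its domain is infinite, then row 0 or some column gives an infinite unblocked walk. Let both processes follow it alternately forever. This avoids $B$.

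If the domain is finite, row 0 ends at some $(a,0)$ marked right, and each column $x\le a$ ends at its first top mark. Horizontal neighbors agree on top marks, so all columns end at the same height $b$. Vertical neighbors agree on right marks, so all of column $a$ is marked right. Then $(x,y)\mapsto g(\min(x,a),\min(y,b))$, with the marks removed, tiles $\mathbb N^2$. This case is therefore impossible.

We obtain a fair run that avoids $B$. Since $\mathsf{GF}B$ implies $\mathsf FB$, the reduction works for both specifications. ∎

## 5 Algorithms for AGS with More Processes

Call a property *sample-closed* if it contains every sample of each of its members. Examples are $\mathsf GB$, $\mathsf{FG}B$, and their conjunctions and disjunctions.

**Theorem 6.** *Let the communication graph be acyclic and the $\Phi_i$ be $\omega$-regular. Suppose that $\bigwedge_i\Phi_i$ is given as $\Gamma\wedge\bigwedge_i\varphi_i$, where $\Gamma$ is $\omega$-regular and sample-closed, and $\varphi_i$ is a next-free LTL formula local to $P_i$. Then AGS is decidable, and a solution can be computed if one exists.*

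We add the processes one at a time and keep finitely many candidates that suffice with respect to $\sqsubseteq$. This needs a finiteness argument and a way to find missing candidates.

### 5.1 Comparing Closed Systems

**Lemma 4.** *For closed systems that refine a fixed nonempty tuple of processes:*

1. *$\mathrm{Sam}(R)=\bigcup_{p\in\Pi(R)}L(p)$ for a computable finite set $\Pi(R)$ of patterns.*
2. *$L(p)\subseteq\mathrm{Sam}(R)$ iff $R$ exhibits $p$.*
3. *Every infinite sequence $R_1,R_2,\dots$ has indices $i<j$ with $R_i\sqsubseteq R_j$.*

*Proof.* Item 1: Let $\Pi(R)$ consist of the sequences of label sets of those chains of distinct components that end in a fair component. Every fair run follows such a chain, which gives one inclusion. The other is (1).

Item 2: One direction is (1). For the other, let $R$ have $h$ components, and let the word $u_j$ list the elements of $A_j$. Then $u_1^h\cdots u_{r-1}^hu_r^\omega$ is a sample of a fair run. This run changes component fewer than $h$ times. So for each $j<r$, some copy of $u_j$ is matched within one component. Late copies of $u_r$ are matched within the final component, which is fair.

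Item 3: Higman's lemma [17] states that finite sequences over a well-quasi-order are well-quasi-ordered by subsequence embedding. Put $p\le p'$ if $p$ is a subsequence of $p'$ and their last sets are equal. This is a well-quasi-order, and it implies $L(p)\subseteq L(p')$. Apply Higman's lemma again, to listings of the sets $\Pi(R_i)$. We obtain $i<j$ such that each pattern in $\Pi(R_i)$ is below one in $\Pi(R_j)$. ∎

### 5.2 Avoiding Patterns

**Lemma 5.** *Let $R$ be a closed system, possibly empty, and let $P$ read only from $R$. Let $W$ be an $\omega$-regular set of local histories of $P$, and $\Pi$ a finite set of patterns. One can decide whether some refinement $P'$ has all its local histories in $W$ while $R\parallel P'$ exhibits no pattern of $\Pi$. If so, one can compute such a refinement.*

*Proof.* A *ranking* for $p=(A_1,\dots,A_r)$ maps the reachable configurations of a closed system to $\{1,\dots,r\}$ so that

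- ranks never decrease along an edge, and hence are constant on components;
- for $j<r$, no component of rank $j$ carries all labels of $A_j$;
- no fair component of rank $r$ carries all labels of $A_r$.

A ranking exists iff the system does not exhibit $p$. Indeed, given a ranking and an exhibiting chain, induction shows that $C_j$ has rank above $j$ for all $j<r$. Then $C_r$ violates the last condition. Conversely, suppose $p$ is not exhibited. Give a component $C$ the rank $1+j$, where $j\le r-1$ is largest such that $A_1,\dots,A_j$ are carried by a chain of components, with repetitions allowed, from whose end $C$ is reachable. All three conditions then hold.

We now make $P$ announce a ranking. At each step it also outputs a table $\lambda$, which assigns a rank to each pair $(g,s)$ of a configuration of $R$ and a state of $P$. We try each of the finitely many possibilities for the initial table. The *current rank* in a run is $\lambda(g,s)$ for the latest table.

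Consider infinite paths of $R\parallel P$ from the initial configuration, which may be unfair and may contain steps where nobody moves. Call an annotated local history *refuted* if some such path induces it, or a prefix of it, and satisfies one of the following:

- the current rank decreases at some step;
- the rank settles at $j<r$, and all labels of $A_j$ recur;
- the rank settles at $r$, all labels of $A_r$ recur, and the path is fair.

An NBA recognizes the refuted histories by guessing the path. If $P$ moves only finitely often, the rest of the path lies in the finite graph of $R$ with $s$ and $\lambda$ fixed, so its existence can be precomputed. Hence "in $W$ and not refuted" is an $\omega$-regular objective for $P$, and we solve this game.

If $P$ wins, take a finite-memory winning strategy and store the latest table in its memory. The current rank is then a function of the configuration. It is a ranking, since an offending edge or component would give a refuting path.

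Conversely, suppose $P'$ has all its local histories in $W$ and $R\parallel P'$ has a ranking. Let $P'$ announce $\lambda=\mathrm{rank}(\cdot,\cdot,\mu)$, where $\mu$ is its new memory value, with arbitrary entries for unreachable configurations. Choose the initial table in the same way. Every infinite path ends in one component, so no history is refuted.

For several patterns, announce one table for each. ∎

### 5.3 The Decision Procedure

*Proof of Theorem 6.* Number the processes so that each reads only from earlier ones. Call $(P_1',\dots,P_k')$ *admissible* if it satisfies $\varphi_1,\dots,\varphi_k$ and all local histories of each $P_i'$ lie in $W_i$. By Lemma 1, the solutions are exactly the admissible $n$-tuples that satisfy $\Gamma$.

A new process only adds stuttering to the runs of earlier ones. So for a $k$-tuple $R$, the system $R\parallel P'$ is admissible iff $R$ is admissible and all local histories of $P'$ lie in the following set $W(R)$. It is $W_{k+1}$ without those histories outside $[\varphi_{k+1}]$ that are induced by a fair run of $R\parallel P_{k+1}$. As in Lemma 1, it is effectively $\omega$-regular.

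We compute finite sets $\mathcal B_k$ of admissible $k$-tuples such that every admissible $k$-tuple lies above a member of $\mathcal B_k$ in $\sqsubseteq$. The set $\mathcal B_0$ consists of the empty tuple.

To obtain $\mathcal B_{k+1}$, start with an empty list. Look for $R\in\mathcal B_k$ and $P'$ such that $R\parallel P'$ is admissible and lies above no member of the list. Append it, and repeat until there is no such system.

*Each search is effective.* By Lemma 4, $R\parallel P'$ is not above a member $R^*$ iff it fails to exhibit some pattern of $\Pi(R^*)$. Try every $R\in\mathcal B_k$ and every choice of one pattern per member, and apply Lemma 5 with $W(R)$.

*The list is finite.* No member lies above an earlier one, so Lemma 4(3) applies.

*The list suffices.* Let $\hat R\parallel P'$ be admissible, and choose $R\in\mathcal B_k$ with $R\sqsubseteq\hat R$. By Lemma 3, $R\parallel P'$ is admissible and lies below $\hat R\parallel P'$. (For $k=0$ the two systems are equal.) Since the search has ended, $R\parallel P'$ lies above a member of the list.

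Finally, model check the members of $\mathcal B_n$ against $\Gamma$. If $\hat R$ is a solution, take $R\in\mathcal B_n$ with $R\sqsubseteq\hat R$. All traces of fair runs of $R$ lie in $\mathrm{Sam}(\hat R)\subseteq\Gamma$. So a solution exists iff $\mathcal B_n$ contains one. ∎

Combining Theorems 4–6, with trivial extra processes in Theorem 5, gives the following.

**Corollary 1.** *On a communication graph with at least two processes, AGS for invariants is decidable iff the graph has no directed cycle. The same holds for invariant + local LTL. For global specifications $\mathsf{GF}B$ or $\mathsf FB$, it is undecidable on every such graph.*

## 6 Related Work

**Assume-guarantee synthesis and equilibria.** AGS is due to Chatterjee and Henzinger [8], and Chatterjee and Raman [9] use it with three processes. The closest work is [4], which supplies our model and the undecidability of the unrestricted problem. Doomsday equilibria impose similar conditions, and their existence is EXPTIME-complete under imperfect information [7]. There a strategy profile has a single outcome, whereas (C) must hold for all inputs and fair schedules.

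**Distributed synthesis.** Undecidability for teams with partial information goes back to Peterson and Reif [19] and Pnueli and Rosner [21], and holds for simple safety fragments [22]. In synchronous systems, decidability is recovered by ordering the processes by their information [3, 12]. Theorem 4 shows that, under interleaving, access to all state variables is not enough.

Schewe and Finkbeiner [23] proved that asynchronous synthesis from general temporal specifications is decidable only if at most one process is unknown. The global LTL entries of Theorem 1 should be credited to that work. Theorem 5 reduces the specification to a single $\mathsf{GF}B$ or $\mathsf FB$.

Other decidability results use stronger communication, such as reliable signals [14] or causal memory on acyclic architectures [18]. Synthesis with causal memory is undecidable in general [15]. Bollig et al. [5] characterize decidability for two processes that work in common rounds under an $\omega$-regular message adversary.

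**Techniques.** Atig, Bouajjani and Touili [2] use subword closures to verify acyclic networks of processes that observe one another. Lemma 3 is a version of that idea for fair runs. Dimitrova and Finkbeiner [10] use well-quasi-orders in lossy channel games with incomplete information. The saturation loop of Section 5.3 follows the scheme of Valk and Jantzen [24]. Our tiling reductions use the familiar device of cross-checking two players who cannot compare their questions [13, 19]. Counting with addressed bits and late challenges is standard in lower bounds for LTL games.

## 7 Conclusion

For invariants in the interleaving model, AGS with partial information is undecidable exactly when the communication graph has a cycle. Without cycles, local next-free LTL requirements can be added, but a global Büchi condition cannot. For two processes, we obtained the exact complexity of every decidable entry of Theorem 1.

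The complexity for three or more processes remains open. The procedure of Section 5 terminates by Higman's lemma, and we do not know whether the size bounds behind Theorem 3 extend to a process that both reads and is read.

## References

1. R. Alur, S. La Torre, P. Madhusudan. Playing games with boxes and diamonds. CONCUR 2003.
2. M. F. Atig, A. Bouajjani, T. Touili. On the reachability analysis of acyclic networks of pushdown systems. CONCUR 2008.
3. R. Berthon, B. Maubert, A. Murano, S. Rubin, M. Vardi. Strategy logic with imperfect information. arXiv:2003.04730.
4. R. Bloem, K. Chatterjee, S. Jacobs, R. Könighofer. Assume-guarantee synthesis for concurrent reactive programs with partial information. TACAS 2015. arXiv:1411.4604.
5. B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak, N. Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561.
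6. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. J. ACM 28, 1981.
7. K. Chatterjee, L. Doyen, E. Filiot, J.-F. Raskin. Doomsday equilibria for omega-regular games. arXiv:1311.3238.
8. K. Chatterjee, T. A. Henzinger. Assume-guarantee synthesis. TACAS 2007.
9. K. Chatterjee, V. Raman. Assume-guarantee synthesis for digital contract signing. Formal Aspects of Computing 26, 2014.
10. R. Dimitrova, B. Finkbeiner. Lossy channel games under incomplete information. arXiv:1303.0790.
11. P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.
12. B. Finkbeiner, S. Schewe. Uniform distributed synthesis. LICS 2005.
13. L. Fortnow, J. Rompel, M. Sipser. On the power of multi-prover interactive protocols. Theoretical Computer Science 134, 1994.
14. P. Gastin, N. Sznajder. Fair synthesis for asynchronous distributed systems. ACM TOCL 14, 2013.
15. H. Gimbert. Distributed asynchronous games with causal memory are undecidable. arXiv:2110.14768.
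16. E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games*. LNCS 2500, 2002.
17. G. Higman. Ordering by divisibility in abstract algebras. Proc. London Math. Soc., 1952.
18. A. Muscholl, I. Walukiewicz. Distributed synthesis for acyclic architectures. arXiv:1402.3314.
19. G. Peterson, J. Reif. Multiple-person alternation. FOCS 1979.
20. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. LMCS 3, 2007.
21. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
22. S. Schewe. Distributed synthesis is simply undecidable. Information Processing Letters 114, 2014.
23. S. Schewe, B. Finkbeiner. Synthesis of asynchronous systems. LOPSTR 2006.
24. R. Valk, M. Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. Acta Informatica 21, 1985.
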